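# Ultra-fast feature learning in every layer of deep Transformers and convolutional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-timescale training of deep networks made of wide residual blocks. For one hidden layer, Barboni, Peyré and Vialard showed that eliminating the outer weights leads, as the regularization vanishes, to an ultra-fast diffusion of the feature distribution. They asked whether this extends to deep architectures, where composition destroys the separability of the regression problem. We prove that it does for a class of residual convolutional networks and for a class of attention-only softmax Transformers at high temperature. The depth is arbitrary and the teacher is a generic smooth mean-field network. Once the outer weights have been fitted, the features of each layer follow their own ultra-fast diffusion, uniformly in time and up to an error that vanishes with the regularization. They approach the features of the corresponding teacher layer at a linear rate that depends neither on the depth nor on the data. The result holds at finite width, sample size and timescale ratio, with no assumption on the trajectory. It rests on a Hölder estimate which recovers every layer from the input-output map.

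## 1 Introduction

A deep network builds its representation of the data in stages, and a theory of its training should say what each stage learns. In the neural tangent kernel regime the answer is trivial, since the features barely move [18, 6]. The mean-field scaling allows them to move by an amount of order one [4]. For deep mean-field models, however, convergence results mostly concern the value of the risk and leave the learned features undescribed [2, 3, 13].

For shallow networks, Barboni, Peyré and Vialard [1] proposed a precise description. When the outer weights are optimized instantaneously and the regularization vanishes, the feature distribution solves a weighted ultra-fast diffusion equation, whose solutions converge to the teacher's features. Their analysis uses the linearity of the model in the outer weights. They leave open its extension to architectures such as ResNets and Transformers, in which this linearity is lost.

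We show that weight sharing can replace linearity. When a block is applied to many positions of a sequence, the output carries enough information to recover that block. Fitting the output then amounts to fitting each layer separately, and the training dynamics of the layers decouple.

### 1.1 Deep mean-field networks and two-timescale learning

Features belong to the unit sphere $\Omega\subset\mathbb R^m$, $m\ge2$, and outer weights belong to a Euclidean space $E$. A network of depth $L$ is given by a tuple $\nu=(\nu_1,\dots,\nu_L)$ of $E$-valued measures on $\Omega$, and its output is denoted by $F_\nu$. At width $M$, the measure and the *feature distribution* of layer $l$ are
$$\nu_l=\frac1M\sum_{i=1}^M u_{l,i}\,\delta_{\omega_{l,i}},\qquad \hat\mu_l=\frac1M\sum_{i=1}^M\delta_{\omega_{l,i}}.$$
We consider two architectures.

**(C) Residual convolutional networks.** Here $m=d$ and $E=\mathbb R^d$. A measure $\kappa$ defines the residual block
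$$g_\kappa(z)=z+\int_\Omega\sigma(\omega\cdot z)\,d\kappa(\omega).$$
The input is a sequence of $2^L$ vectors of $\mathbb R^d$. Layer $l$ applies its block at every position, followed by a convolution of stride two with fixed invertible matrices $W_l,W_l'$:
$$(z_j)_j\mapsto\big(W_l\,g_{\nu_l}(z_{2j-1})+W_l'\,g_{\nu_l}(z_{2j})\big)_j.$$
The output is the vector left after $L$ layers. We assume that $\sigma$ extends to an entire function and that $|\sigma^{(k)}(0)|\ge e^{-k^2}$ for all large $k$.

Examples are $e^t$, $\sin(t+\pi/4)$ and $\mathrm{GELU}(t+1/2)$. For the last one, $\mathrm{GELU}^{(k)}$ is, for $k\ge2$ and up to sign, the Gaussian density times a monic integer polynomial of degree $k$. Such a polynomial has modulus at least $2^{-k}$ at $1/2$.

**(T) Transformers.** The input consists of a query $x_0$ and context tokens $x_1,\dots,x_n$ in $\mathbb R^d$. A head has a value matrix in $E=\mathbb R^{d\times d}$ and an attention matrix $A(\omega)=\sum_a\omega_aA_a$. A layer acts by
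$$T_\kappa(x)_i=x_i+\int_\Omega d\kappa(\omega)\,\frac{\sum_{j=1}^n e^{\langle A(\omega)x_i,x_j\rangle}x_j}{\sum_{j=1}^n e^{\langle A(\omega)x_i,x_j\rangle}},\qquad 0\le i\le n,$$
and $F_\nu(x)=(T_{\nu_L}\circ\dots\circ T_{\nu_1}(x))_0$.

We assume that the fixed matrices $A_1,\dots,A_m$ have no common kernel and that $A_1^\top y,\dots,A_m^\top y$ are linearly independent for some $y$. This plays the role of the injectivity assumption of [1]. It holds for $A(\omega)=W_K^\top\operatorname{diag}(\omega)W_Q$ with $W_K,W_Q$ invertible. It also holds for rank-one heads $A(\omega)=k\,\omega^\top$ with a shared key $k\neq0$.

**Supervised learning.** In both cases the inputs lie in a cube $Q=[-r,r]^D$, and their law $\rho$ has a density bounded below on $Q$. The labels are $Y=F_{\bar\nu}$, for a teacher $\bar\nu$ with the same architecture. Training uses a probability measure $\hat\rho$ on $Q$, typically the empirical measure of $N$ samples. For $\lambda>0$, the regularized risk divided by $\lambda$ is
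$$\mathcal J(\omega,u)=\frac1{2\lambda}\|F_\nu-Y\|^2_{L^2(\hat\rho)}+\frac12\|u\|^2,\qquad\|u\|^2=\frac1M\sum_{l,i}|u_{l,i}|^2.$$

**Two-timescale learning and variable projection.** For a timescale ratio $\eta>0$, all layers are trained together by
$$\dot\omega_{l,i}=-M\nabla_{\omega_{l,i}}\mathcal J,\qquad\dot u_{l,i}=-\eta M\nabla_{u_{l,i}}\mathcal J,\tag{1}$$
where the first gradient is taken on the sphere. Since $\mathcal J$ is smooth with compact sublevel sets, this flow exists for all times.

We also allow $\eta=\infty$, which is variable projection (VarPro) [14]. A solution is then a locally absolutely continuous curve $\omega_t$, together with a measurable choice of $u_t\in\operatorname{argmin}\mathcal J(\omega_t,\cdot)$, for which the first equation holds almost everywhere. The risk decreases in this case too. Indeed, the Lipschitz function $\min_u\mathcal J(\cdot,u)$ lies below $\mathcal J(\cdot,u_t)$ and equals it at $\omega_t$, so the two have the same derivative along the curve for almost every $t$.

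**Layerwise ultra-fast diffusions.** In case (T), a network $\nu$ defines matrices
$$P_1=I,\qquad P_{l+1}=(I+\nu_l(\Omega))P_l.$$
If all tokens equal $z$, they all equal $P_lz$ when they enter layer $l$. We write $\bar P_l$ for the matrices of the teacher.

**Assumption 1 (Teacher-student setup).** Each $\bar\nu_l$ has a $\mathcal C^\infty$ density that vanishes nowhere. Moreover:

- in case (C), none of the functions $\det Dg_{\bar\nu_l}$ is identically zero;
- in case (T), the matrices $\bar P_l$ and $\bar P_l-\bar P_j$ are invertible for $l,j\le L$, $j\ne l$.

The *teacher feature distribution* of layer $l$ is $\bar\mu_l=|\bar\nu_l|/S_l$, where $S_l=\|\bar\nu_l\|_{\rm TV}$.

*Remark.* Assumption 1 holds on an open dense set of smooth teachers. A generic density has no zero because $\dim E>\dim\Omega$, and the other conditions follow from the non-vanishing of nontrivial polynomials. The teacher need not be small or positive.

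The limit dynamic will consist of $L$ independent equations,
$$\partial_t\mu_{l,t}=-\frac12\operatorname{div}\Big(\mu_{l,t}\,\nabla\Big|\frac{\bar\nu_l}{\mu_{l,t}}\Big|^2\Big),\qquad1\le l\le L.\tag{2}$$
Each is a weighted ultra-fast diffusion equation [17]. Throughout, the initial data $\mu_0=(\mu_{l,0})_l$ are arbitrary smooth positive probability densities.

### 1.2 Contributions and related works

**Contributions.**

- Theorem 1 shows that the input-output map determines the layers, with Hölder stability. Consequently the unregularized reduced risk is a sum of $\chi^2$-divergences, one per layer (Corollary 2).
- Theorem 8 is the main result. For small $\lambda$, the flow (1) stays close to (2) for all times. Every layer approaches the teacher's feature distribution at a linear rate, and the network reaches an almost global minimizer of $\mathcal J$. The width, the sample size and $\eta$ need only be powers of $\log(1/\lambda)$.
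- The theorem is global in the features but starts, as VarPro does, from fitted outer weights. In a deep network this fit is a non-convex problem. Proposition 6 shows that it need not be solved exactly: gradient flow on the outer weights suffices once the loss is below a threshold independent of $\lambda$, $M$ and $N$.

In case (C) the radius $r$ is arbitrary. In case (T), Theorem 8 requires $n$ large and $r$ below a fixed threshold. Since rescaling the tokens rescales the logits, this is a high-temperature assumption. The threshold depends neither on $\lambda$ nor on the target accuracy.

**Two-timescale learning.** In [1], convergence to the ultra-fast diffusion is obtained for one hidden layer, on bounded time intervals, and under a source condition assumed along the trajectories. Marion and Berthier [22] prove recovery for a one-dimensional shallow model. Chizat, Colombo, Colombo and Fernández-Real [5] obtain local polynomial rates for shallow ReLU teachers with a density, without separation of timescales. VarPro has been applied to deep networks by eliminating the output layer [23, 10]. Here the outer weights of every block are fast variables.

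**Deep mean-field models.** Local linear convergence of the risk is known for infinitely deep ResNets [2] and Transformers [3] whose tangent kernels are positive. Gao et al. [13] study convergence of the risk for Transformers with small weight decay. These works allow infinite depth and more general blocks than ours, but do not identify the feature distributions that are learned.

**Identifiability.** The recovery of a deep network from its output goes back to Fefferman [11]. Henry, Marchetti and Kohn [16] treat deep unnormalized attention, and Konda [19] treats deep single-head attention with analytic normalizers, including softmax. These results concern finitely many parameters. We need an estimate that is uniform over a ball of measures and whose Hölder exponent exceeds $1/2$.

**Tools.** Such an exponent yields the tangential cone condition of Hanke, Neubauer and Scherzer [15]; see [8] for the use of Hölder stability in iterative inversion. We separate convolutional layers by taking ratios of derivatives, as in Leontief's theory of separability [20]. We separate attention layers by the classical device of differentiating away ridge functions [9]. The combination of an energy estimate with an inverse inequality in Section 4 follows Strang's argument for nonlinear difference schemes [24].

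### 1.3 Mathematical preliminaries and notations

We set $K=\log(1/\lambda)$, and $O(K^{-\infty})$ denotes a quantity that is $O(K^{-j})$ for every $j$. Measures are identified with their densities, and $\|\nu\|_{\rm TV}=\sum_l\|\nu_l\|_{\rm TV}$. The Wasserstein distances $\mathcal W_1,\mathcal W_2$ use the Euclidean metric.

A function $h=(h_l)_l$ is paired with a network by $\int h\cdot d\nu=\sum_l\int h_l\cdot d\nu_l$, and $h(\omega)$ denotes the array $(h_l(\omega_{l,i}))_{l,i}$. Arrays carry the normalized norm used for $u$, with inner product $\langle\cdot,\cdot\rangle$. In particular $\|\nu\|_{\rm TV}\le\sqrt L\|u\|$.

The closed complex polydisc of radius $R$ centered at the origin is $\mathbb D_R$. The facts we need about holomorphic functions are collected in Appendix A.

## 2 Reduced risk associated to a deep network

The following theorem contains everything the training analysis needs to know about the architecture.

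**Theorem 1 (Stable separation of the layers).** *Let Assumption 1 hold and let $b\ge\|\bar\nu\|_{\rm TV}$. In case (T), assume $n\ge n_0$ and $r\le r_0$, where $n_0$ depends on the teacher and $r_0>0$ depends on the teacher, $n$ and $b$. There is a constant $C$ such that, for every $\nu$ with $\|\nu\|_{\rm TV}\le b$ and with $\Delta=\|F_\nu-Y\|_{L^2(\rho)}$:*

1. *$F_\nu$ is holomorphic and bounded by $C$ on $\mathbb D_{2r}$. Its differential with respect to $\nu$ has the form*
$$DF_\nu[\kappa](x)=\sum_l\int\psi_{\nu,l}(\omega,x)\,d\kappa_l(\omega),$$
*where, for $x\in Q$, $\psi_{\nu,l}(\cdot,x)$ is holomorphic and bounded by $C$ on the ball of radius $2$ of $\mathbb C^m$.*
2. *$\sup_Q\big|Y-F_\nu-DF_\nu[\bar\nu-\nu]\big|\le C\Delta^{3/2}$.*
3. *$\big|\int\omega^\alpha\,d(\nu_l-\bar\nu_l)\big|\le e^{C(1+|\alpha|)^2}\Delta^{3/4}$ for every $l$ and every multi-index $\alpha$.*

**Corollary 2.** *Let Assumption 1 hold, with $n\ge n_0$ in case (T), and let $r>0$ be arbitrary. For feature distributions $\mu=(\mu_l)_l$, the unregularized reduced risk satisfies*
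$$\mathcal L^0(\mu):=\inf\Big\{\frac12\sum_l\int|u_l|^2d\mu_l:\ F_{u\mu}=Y\text{ on }Q\Big\}=\frac12\sum_lS_l^2\big(1+\chi^2(\bar\mu_l|\mu_l)\big).$$

*Proof.* Both architectures are real-analytic in the input, so $F_\nu=Y$ on $Q$ implies $F_\nu=Y$ everywhere. Point 3, applied on a small cube, gives $\nu=\bar\nu$. The only admissible weights are therefore $u_l=d\bar\nu_l/d\mu_l$. ∎

System (2) is the Wasserstein gradient flow of $\mathcal L^0$.

For both architectures we will show that each student block differs from the teacher block by $O(\Delta^{3/4})$ in $\mathcal C^1$. This estimate will hold on a set containing the hidden states of all networks of norm at most $b$ on inputs in $Q$. It implies point 2. Indeed, along the segment $\nu+t(\bar\nu-\nu)$ every block is affine in $t$. Each term in the second derivative of the output therefore contains two factors that are block differences or their Jacobians, and Taylor's formula concludes.

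### 2.1 Convolutional networks

*Proof of Theorem 1 in case (C).* All the maps involved are entire and locally bounded, uniformly in $\nu$. This gives point 1. For the other points we may assume that $\Delta$ is below a fixed constant.

Call a quantity *small* if it is $O(\Delta^\theta)$ for every $\theta<1$. By Lemma A.1, a locally bounded family of entire functions that is small on one real cube is small on every polydisc, together with its derivatives. In particular this holds for $F_\nu-Y$.

Each teacher layer is an analytic map whose blocks have invertible Jacobians on a dense open set, where the layer is a submersion. Hence there is a real input $x^*$ at which all block Jacobians of the teacher are invertible. Near $x^*$, the matrix $\partial_{x_2}Y$ is invertible, and so is $\partial_{x_2}F_\nu$. The first two positions are merged by the first layer, so the later layers cancel in the ratio
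$$(\partial_{x_2}F_\nu)^{-1}\partial_{x_1}F_\nu=Dg_{\nu_1}(x_2)^{-1}\,(W_1')^{-1}W_1\,Dg_{\nu_1}(x_1).$$
This ratio differs from the teacher's by a small quantity. Freeze all positions except $x_1=z$, and multiply by the bounded matrix $W_1^{-1}W_1'Dg_{\nu_1}(x_2^*)$. We obtain a bounded matrix $U$, independent of $z$, such that
$$Dg_{\nu_1}(z)-U\,Dg_{\bar\nu_1}(z)=I-U+\int\sigma'(\omega\cdot z)\,d\kappa(\omega)\,\omega^\top,\qquad\kappa=\nu_1-U\bar\nu_1,\tag{3}$$
is small near $x_1^*$. It is then small on every polydisc.

For $k\ge2$, the derivatives of order $k-1$ of (3) at $0$ are $\sigma^{(k)}(0)$ times the moments of order $k$ of $\kappa$. Take two large consecutive values of $k$. Since $|\omega|^2=1$, the moments of order $k$ determine linearly those of order $k-2$. Hence the moments of orders $0$ and $1$ of $\kappa$ are small. Evaluating (3) at $0$ now shows that $I-U$ is small. It follows that $Dg_{\nu_1}-Dg_{\bar\nu_1}$ and
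$$g_{\nu_1}(0)-g_{\bar\nu_1}(0)=\sigma(0)\,(\nu_1-\bar\nu_1)(\Omega)$$
are small. Thus $g_{\nu_1}-g_{\bar\nu_1}$ is small on every polydisc.

The networks formed by the last $L-1$ layers of student and teacher therefore differ by a small quantity on the image of a neighborhood of $x^*$ under the first teacher layer. This image contains a cube. By induction, every $g_{\nu_l}-g_{\bar\nu_l}$ is small on every polydisc, which proves point 2. Finally,
$$\partial^\alpha(g_{\nu_l}-g_{\bar\nu_l})(0)=\sigma^{(|\alpha|)}(0)\int\omega^\alpha\,d(\nu_l-\bar\nu_l).$$
Cauchy's estimates give point 3 for large $|\alpha|$, and the relation $|\omega|^2=1$ gives the remaining moments. ∎

### 2.2 Transformers

For Transformers, the layers are distinguished by the matrices $P_l$. We first recover these matrices and finitely many moments. We then control all higher Taylor coefficients by an estimate that is uniform in the degree.

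When the tokens are small and $|\omega|\le2$, the softmax denominators are close to $n$, also for complex arguments. Moreover $|T_\kappa(x)|\le C|x|$ for $\|\kappa\|_{\rm TV}\le b$. Hence there is $R>0$ such that all compositions of at most $L$ such layers are holomorphic and uniformly bounded on $\mathbb D_R$. We decrease $R$ when needed and take $r\le R/2$, so that point 1 holds. Set
$$\delta=\sup_{\mathbb D_r}|F_\nu-Y|.$$
In this subsection, $R$, $c$ and $C$ do not depend on $r$, whereas $C_r$ may.

**Lemma 3 (Moments of low order).** *There is $n_0\ge3$, depending only on the teacher, such that for $n\ge n_0$ all moments of order at most $L$ of each $\nu_l-\bar\nu_l$ are bounded by $C_r\delta$.*

*Proof.* We may assume that $\delta$ is below a fixed constant. Define the polynomials
$$\Pi_k[\kappa](x,y)=\int\langle A(\omega)x,y\rangle^k\,d\kappa(\omega)\,y,\qquad x,y\in\mathbb R^d.$$
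Call $y$ *separating* if the vectors $A_a^\top y$ are independent. Separating vectors form a dense open set. For each of them there is a linear map $X_y$ such that $\langle A(\omega)X_y\xi,y\rangle=\omega\cdot\xi$ for $\xi\in\mathbb R^m$. Using a basis of separating vectors, we see that $\Pi_k[\kappa]$ determines linearly the moments of order $k$ of $\kappa$.

*Step 1: non-degeneracy of the teacher.* Let $a_1,\dots,a_{2L}$ be unit vectors of $\mathbb R^d$. Choose $\omega^*$ with $A(\omega^*)a_j\ne0$ for all $j$. Then choose a separating $y$ such that $\bar\nu_l(\omega^*)y\ne0$ and $\langle A(\omega^*)a_j,y\rangle\ne0$ for all $j$. The measure $\prod_j\langle A(\omega)a_j,y\rangle\,\bar\nu_l\,y$ is nonzero, so it has a nonzero moment. Hence $\partial_{a_1}\cdots\partial_{a_{2L}}\Pi_k[\bar\nu_l]\ne0$ for some $k$, where the derivatives act on $x$. By compactness and multilinearity there is $k_0\ge L+1$ such that, for all $l$ and all vectors $a_j$,
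$$\sum_{k\le k_0}\big\|\partial_{a_1}\cdots\partial_{a_{2L}}\Pi_k[\bar\nu_l]\big\|\ge c\prod_j|a_j|.\tag{4}$$

*Step 2: contexts with two distinct tokens.* Take the query $z+v$, and a context in which $z$ has proportion $1-\beta$ and $z+y$ has proportion $\beta$. On a token $x$, a head returns
$$z+\frac{\beta e^t}{1-\beta+\beta e^t}\,y,\qquad t=\langle A(\omega)x,y\rangle.\tag{5}$$
This formula defines the network output $\Gamma_\nu(\beta;z,v,y)$ for all $\beta\in[0,1]$. At $\beta=0$, each layer adds the same vector to the three tokens. They therefore enter layer $l$ as $P_lz+v$, $P_lz$ and $P_lz+y$. The context never depends on the query, so
$$\partial_\beta\Gamma_\nu|_{\beta=0}=\sum_l\int e^{\langle A(\omega)(P_lz+v),y\rangle}d\nu_l(\omega)\,y+(\text{a function of }z,y).$$

By (5), the Taylor coefficients of $\Gamma_\nu$ in $(z,v,y)$ up to degree $2k_0+1$ are polynomials in $\beta$. Their degrees are bounded by a number $n_0\ge3$ that depends only on $k_0$ and $L$. For $\beta\in\{0,1/n,\dots,1\}$, the function $\Gamma_\nu$ is a restriction of $F_\nu$. If $n\ge n_0$, Cauchy's estimates and Lagrange interpolation in $\beta$ give, for $k\le k_0$,
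$$\nabla_v\sum_l\Big(\Pi_k[\nu_l](P_lz+v,y)-\Pi_k[\bar\nu_l](\bar P_lz+v,y)\Big)=O(C_r\delta)\tag{6}$$
coefficient by coefficient.

*Step 3: recovery of the matrices $P_l$.* For a matrix $P$ and a vector $a$, let
$$\partial_{P,a}=a\cdot\nabla_z-(Pa)\cdot\nabla_v.$$
On a function of $(P'z+v,y)$, this operator differentiates the first argument in the direction $(P'-P)a$. In particular it annihilates such a function when $P'=P$.

Fix $l$. Apply to (6) one operator $\partial_{P,a}$ for each of the $2L-1$ matrices $P_1,\dots,P_L$ and $\bar P_j$, $j\neq l$. Each time, choose a unit vector $a$ that attains the operator norm of $\bar P_l-P$. Only the term $\Pi_k[\bar\nu_l]$ survives, and (4) gives
$$\prod_{j=1}^L\|P_j-\bar P_l\|\le C_r\delta.$$
Each of the $L$ distinct matrices $\bar P_l$ is thus close to some $P_{\pi(l)}$, and $\pi$ must be a permutation. The other factors in the product are then bounded below, so $\|P_{\pi(l)}-\bar P_l\|\le C_r\delta$.

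*Step 4: recovery of the moments.* We may now replace $P_{\pi(l)}$ by $\bar P_l$ in (6). Apply $\prod_{j\ne l}\partial_{\bar P_j,a_j}$ with arbitrary vectors $a_j$. Since the matrices $\bar P_l-\bar P_j$ are invertible, all $x$-derivatives of order $L$ of $\Pi_k[\nu_{\pi(l)}-\bar\nu_l]$ are $O(C_r\delta)$. For $k=L$ and $k=L+1$, homogeneity gives the same bound on the polynomial itself. Using $|\omega|^2=1$, all moments of $\nu_{\pi(l)}-\bar\nu_l$ of order at most $L+1$ are $O(C_r\delta)$.

It remains to identify $\pi$. Since $P_1=\bar P_1$, we have $\pi(1)=1$. If $\pi(l)=l<L$, the bound on the moment of order zero gives $P_{l+1}=\bar P_{l+1}+O(C_r\delta)$, hence $\pi(l+1)=l+1$. ∎

**Lemma 4 (Lipschitz stability).** *For $n\ge n_0$ and $r$ small enough, $\sup_{\mathbb D_{cr}}|T_{\nu_l}-T_{\bar\nu_l}|\le C_r\delta$ for every $l$.*

*Proof.* Use the linear coordinates
$$z=\frac1n\sum_{j=1}^nx_j,\qquad v=x_0-z,\qquad w=(x_j-z)_{j\ge1}.$$
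Then $T_\kappa(x)_i=x_i+\kappa(\Omega)z+f_\kappa(x_i,w)$, where $f_\kappa$ is the attention term computed on the centered context $w$. It vanishes to third order at the origin and satisfies
$$f_\kappa(tx_0,w/t)=f_\kappa(x_0,w)/t.\tag{7}$$
Let $\Psi_l$ be the composition of the first $l-1$ teacher layers. It equals $(z,v,w)\mapsto(\bar P_lz,v,w)$ up to third order, so it is biholomorphic near $0$. We estimate
$$G^l=\big(x\mapsto f_{\nu_l-\bar\nu_l}(x_0,w)\big)\circ\Psi_l.$$

For a holomorphic function $G$, let $G_k$ be its homogeneous part of degree $k$ and let $\|G_k\|=\sup_{\mathbb D_1}|G_k|$. We will use Cauchy's bound $\|G_k\|\le R^{-k}\sup_{\mathbb D_R}|G|$ and Bernstein's bound $\|\nabla G_k\|\le Ck\|G_k\|$. Set
$$\gamma_k=\sum_l\|G^l_k\|,\qquad\varepsilon_k=C_r\delta\,r^{-k}+\sum_{j<k}R^{j-k}\gamma_j.$$

*Step 1: three approximate equations.* Let $H_l$ be the query output of the student layers $l+1,\dots,L$. Then
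$$F_\nu-Y=\sum_l\big(H_l\circ T_{\nu_l}\circ\Psi_l-H_l\circ T_{\bar\nu_l}\circ\Psi_l\big).$$
Let $\iota_i$ be the map that replaces $x_0$ by $x_i$, so that $\iota_0$ is the identity. It sends $\mathbb D_1$ into itself. A query equal to $x_i$ follows token $i$ through the network, so the analogue of $G^l$ for token $i$ is $G^l\circ\iota_i$. The mean value formula and the bound of Lemma 3 on $(\nu_l-\bar\nu_l)(\Omega)$ give
$$\sup_{\mathbb D_r}\Big|\sum_l\sum_{i=0}^nB^{l,i}\,(G^l\circ\iota_i)\Big|\le C_r\delta.$$
Here the matrices $B^{l,i}$ are averages of $\partial_{x_i}H_l$. They are holomorphic and bounded on $\mathbb D_R$, and $B^{l,0}(0)=I$. Take the part of degree $k$ and differentiate in $v$. The terms $B^{l,i}(0)\,G^l_k\circ\iota_i$ with $i\ge1$ disappear, which leaves
$$\Big\|\nabla_v\sum_lG^l_k\Big\|\le Ck\,\varepsilon_k.\tag{8}$$

Next, $f_\kappa(z+v,w)$ is annihilated by $\partial_{I,a}$. By (7), it is also annihilated by $(z+v)\cdot\nabla_v-w\cdot\nabla_w+1$. Pull these operators back by $\Psi_l$. Their leading parts are the pullbacks by the linear part of $\Psi_l$. The corrections are first-order operators whose coefficients are holomorphic on $\mathbb D_R$ and vanish to higher order at $0$. With $\mathcal N=(\bar P_lz+v)\cdot\nabla_v$, comparison of homogeneous parts gives
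$$\|\partial_{\bar P_l,a}G^l_k\|\le Ck|a|\,\varepsilon_k,\tag{9}$$
$$\|(\mathcal N-w\cdot\nabla_w+1)G^l_k\|\le Ck\,\varepsilon_k.\tag{10}$$

*Step 2: isolation of one layer.* Apply the commuting operators $\prod_{j\ne l}\partial_{\bar P_j,a_j}$ to (8). By (9), the terms of index $j\ne l$ are $O(k^L\varepsilon_k)$. In the remaining term, write
$$\partial_{\bar P_j,a}=\partial_{\bar P_l,a}+\big((\bar P_l-\bar P_j)a\big)\cdot\nabla_v$$
and use (9) again. The matrices $\bar P_l-\bar P_j$ being invertible, we obtain
$$\|\nabla_v^LG^l_k\|\le Ck^L\varepsilon_k.\tag{11}$$

Euler's identity and (9) give $(\mathcal N+w\cdot\nabla_w)G^l_k=kG^l_k+O(k\varepsilon_k)$. Adding (10) yields
$$\mathcal NG^l_k=\tfrac{k-1}2\,G^l_k+O(k\varepsilon_k).$$
The operator $\mathcal N$ preserves homogeneous polynomials of degree $k$ and has norm at most $Ck$ on them. Moreover, $\mathcal N(\mathcal N-1)\cdots(\mathcal N-L+1)$ is the contraction of $\nabla_v^L$ with $(\bar P_lz+v)^{\otimes L}$. Hence (11) implies
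$$\Big|\prod_{j=0}^{L-1}\Big(\frac{k-1}2-j\Big)\Big|\;\|G^l_k\|\le Ck^L\varepsilon_k.$$
For $k>2L$ the product is at least $ck^L$. Therefore $\gamma_k\le C\varepsilon_k$, with $C$ independent of $k$.

*Step 3: summation.* For $k\le2L$, the polynomial $G^l_k$ involves only moments of order less than $L$, so $\gamma_k\le C_r\delta$ by Lemma 3. The sum $\Sigma=\sum_k\gamma_k(r/2)^k$ is finite, and the bounds above give
$$\Sigma\le C_r\delta+C\frac rR\,\Sigma.$$
For $r\le R/(2C)$ we get $\sup_{\mathbb D_{r/2}}|G^l|\le\Sigma\le C_r\delta$. The set $\Psi_l(\mathbb D_{r/2})$ contains $\mathbb D_{cr}$. With Lemma 3, this bounds the query component of $T_{\nu_l}-T_{\bar\nu_l}$. The other components are obtained by composing with $\iota_i$. ∎

*Proof of Theorem 1 in case (T).* There is $\Lambda$, independent of $r$, such that all hidden states on inputs in $Q$ lie in $\mathbb D_{\Lambda r}$. Let $\theta^2=3/4$. If $r/R$ is small enough, Lemma A.1 applies with exponent $\theta$, first to $F_\nu-Y$ and then to $T_{\nu_l}-T_{\bar\nu_l}$. With Lemma 4 we obtain
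$$\delta\le C_r\Delta^\theta,\qquad\sup_{\mathbb D_{2\Lambda r}}|T_{\nu_l}-T_{\bar\nu_l}|\le C_r\delta^\theta\le C_r\Delta^{3/4}.\tag{12}$$
Cauchy's estimates give the required $\mathcal C^1$ bound, and point 2 follows.

For point 3, take the context $(y,0,\dots,0)$. The query component of $T_{\nu_l}-T_{\bar\nu_l}$ is then
$$\int\varsigma(\langle A(\omega)x_0,y\rangle)\,d(\nu_l-\bar\nu_l)(\omega)\,y,\qquad\varsigma(t)=\frac{e^t}{n-1+e^t}.$$
With $s=-e^t/(n-1)$ we have $\varsigma^{(k)}=-s\,\mathsf A_k(s)/(1-s)^{k+1}$, where the Eulerian polynomial $\mathsf A_k$ is monic with integer coefficients. Such a polynomial cannot vanish at the non-integer rational $-1/(n-1)$, so $\varsigma^{(k)}(0)\ne0$. Since $\varsigma'=\varsigma(1-\varsigma)$ and $\varsigma(0)=1/n$, this number is an integer multiple of $n^{-k-1}$. Hence $|\varsigma^{(k)}(0)|\ge n^{-k-1}$.

Let $y$ range over a basis of small separating vectors and set $x_0=X_y\xi$. Cauchy's estimates in $\xi$ and (12) bound the moment of index $\alpha$ by $C_r^{1+|\alpha|}\alpha!\,\Delta^{3/4}$. ∎

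## 3 Training with gradient flow

Fix a constant $B>\mathcal L^0(\mu_0)$. From now on, the hypotheses of Theorem 1 are assumed with $b=4\sqrt{2LB}$. We also assume that the initial features, the training data and the timescale ratio satisfy
$$\max_l\mathcal W_2(\hat\mu_{l,0},\mu_{l,0})+\mathcal W_2(\hat\rho,\rho)+\frac1\eta\le K^{-q}.\tag{13}$$
Here $q\ge2p+2$, where $p$ is the exponent of Lemma A.2. For i.i.d. features and samples, (13) holds with probability tending to one once $M$, $N$ and $\eta$ exceed a suitable power of $K$ [12]. Constants are independent of $\lambda$, $M$, $\hat\rho$, $\eta$ and $q$, and $\lambda$ is small enough depending on $q$.

### 3.1 Gradient flow in the case $\lambda>0$

Define the backpropagated residual
$$h_l(\omega)=\frac1\lambda\int\psi_{\nu,l}(\omega,x)^\top\big(Y(x)-F_\nu(x)\big)\,d\hat\rho(x).$$
With $D$ denoting the tangential differential, the flow (1) reads
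$$\dot\omega=Dh(\omega)^\top u,\qquad\eta^{-1}\dot u=h(\omega)-u.\tag{14}$$
When $\eta=\infty$, the second equation means $u=h(\omega)$.

For a shallow network, $\int h\cdot d(\bar\nu-\nu)$ equals the squared residual divided by $\lambda$. Theorem 1 shows that this identity almost survives composition.

**Lemma 5.** *Let $\|\nu\|_{\rm TV}\le b$ and $\hat\Delta=\|F_\nu-Y\|_{L^2(\hat\rho)}$. Then $\Delta\le2\hat\Delta+\lambda$ and*
$$\int h\cdot d(\bar\nu-\nu)\ge\frac1\lambda\Big(\hat\Delta^2-C\hat\Delta(\hat\Delta+\lambda)^{3/2}\Big).\tag{15}$$
*If $\mathcal J(\omega,u)\le B$, then for every $j\ge1$ and every $E$-valued function $\varphi$ of class $\mathcal C^j$,*
$$\Big|\int\varphi\cdot d(\bar\nu-\nu)\Big|\le C_jK^{-j/3}\|\varphi\|_{\mathcal C^j}.\tag{16}$$

*Proof.* By Lemma A.2, the residual has Lipschitz constant at most $C(K^p\Delta+\lambda)$. Thus $\Delta\le\hat\Delta+CK^{-q}(K^p\Delta+\lambda)$, which gives the first claim. The left side of (15) equals $\lambda^{-1}\langle Y-F_\nu,DF_\nu[\bar\nu-\nu]\rangle_{L^2(\hat\rho)}$, so (15) follows from point 2 of Theorem 1.

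For (16), normalize $\|\varphi\|_{\mathcal C^j}=1$ and extend $\varphi$ to $[-1,1]^m$. By Jackson's theorem it is within $C_jK^{-j/3}$ of a polynomial of degree at most $K^{1/3}$. This polynomial is bounded on the cube, so the sum of the moduli of its coefficients is at most $C_je^{CK^{1/3}}$. Since $\Delta\le C\sqrt\lambda$, point 3 bounds its integral by $C_je^{CK^{2/3}}\lambda^{3/8}=O(K^{-\infty})$. ∎

The main theorem assumes that $\mathcal J\le B$ at initialization. Here are two ways to achieve this without moving the features.

**Proposition 6 (The projection step).** *Fix features satisfying (13).*

1. *The exact projection satisfies $\min_u\mathcal J(\omega,u)\le\mathcal L^0(\mu_0)+o(1)\le B$ as $\lambda\to0$.*
2. *There are $\delta_0,t_0>0$, independent of $\lambda$, $M$ and $\hat\rho$, with the following property. If $\frac12\|u\|^2\le B$ and $\hat\Delta\le\delta_0$ initially, then the flow $\dot u=h(\omega)-u$ with frozen features satisfies $\mathcal J\le B$ at time $t_0$.*

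*Proof.* By Lemma A.2 and (13), every polynomial $P$ of degree at most $3K$ satisfies $\|P\|_{L^2(\mu_0)}\le(1+o(1))\|P(\omega)\|$. The linear form $P\mapsto\int P\cdot d\bar\nu$ therefore has norm at most $(1+o(1))\sqrt{2\mathcal L^0(\mu_0)}$ with respect to $\|P(\omega)\|$. Its Riesz representative gives weights $u^*$ with
$$\tfrac12\|u^*\|^2\le\mathcal L^0(\mu_0)+o(1).$$
The corresponding network $\nu^*$ has the same moments as $\bar\nu$ up to order $3K$. By point 1 of Theorem 1, each $\psi_{\nu,l}(\cdot,x)$ is within $C2^{-3K}\le C\lambda^2$ of a polynomial of that degree on $\Omega$. Hence
$$\sup_Q|DF_\nu[\nu^*-\bar\nu]|\le C\lambda^2\qquad\text{for }\|\nu\|_{\rm TV}\le b.\tag{17}$$
Integrating along a segment gives $\sup_Q|F_{\nu^*}-Y|\le C\lambda^2$, which proves point 1.

Along the flow of point 2, $\mathcal J$ decreases, so $\hat\Delta^2\le\delta_0^2+2B\lambda$. As long as $\|u\|\le4\sqrt{2B}$, and for $\delta_0$ small, (15) and (17) give
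$$\int h\cdot d(\nu^*-\nu)\ge\frac{\hat\Delta^2}{2\lambda}-o(1).$$
Now $\frac{d}{dt}\frac12\|u-u^*\|^2=\int h\cdot d(\nu-\nu^*)-\langle u,u-u^*\rangle$, and therefore
$$\frac{d}{dt}\frac12\|u-u^*\|^2+\frac12\|u-u^*\|^2+\mathcal J\le\mathcal L^0(\mu_0)+o(1).$$
This keeps $\|u-u^*\|\le2\sqrt{2B}$, hence $\|u\|\le3\sqrt{2B}$, so the inequality holds for all times. Integrating and using that $\mathcal J$ decreases, we get $\mathcal J(t)\le\mathcal L^0(\mu_0)+o(1)+4B/t$. ∎

*Remark.* In case (C), take $B=1$ and suppose that $\mathcal L^0(\mu_0)$ is below a small constant depending on the architecture and on $\rho$. The teacher's block Jacobians are then close to the identity on a fixed ball. The proof in Section 2.1 applies with $x^*=0$ and uniform constants, so $\delta_0$ is uniform too. Since $\sup_Q|F_0-Y|\le C\|\bar\nu\|_{\rm TV}\le\delta_0$, point 2 applies to $u=0$. For such teachers the whole procedure consists of gradient flows started from random features and zero outer weights.

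### 3.2 The case $\lambda=0$ and ultra-fast diffusions

Equation (2) is studied in [17] on tori and convex domains. For smooth data on the sphere, classical parabolic theory gives what we need.

**Proposition 7.** *System (2) has a global smooth solution. The densities $\mu_{l,t}$ are bounded below, and all their derivatives are bounded, uniformly in time. For some $C,c>0$,*
$$\mathcal L^0(\mu_t)-\frac12\sum_lS_l^2+\sum_l\mathcal W_2(\mu_{l,t},\bar\mu_l)\le Ce^{-ct}.\tag{18}$$
*The contribution of layer $l$ is at most $C_le^{-c_lt}$, where $C_l$ and $c_l$ depend only on $|\bar\nu_l|$ and $\mu_{l,0}$.*

*Proof.* Drop the index $l$, and set $a=|\bar\nu|$ and $v=a/\mu$. The equation becomes
$$\partial_tv=\frac{v^2}a\operatorname{div}(a\nabla v).$$
By the maximum principle, $v$ stays between its initial extreme values, so the equation is uniformly parabolic. The Krylov–Safonov and Schauder estimates [21] give global existence and uniform bounds on all derivatives.

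Since $\int v\,d\mu=S$, the excess energy of the layer is $\frac12\operatorname{Var}_\mu(v)$. Its time derivative is $-\int av|\nabla v|^2$. The bounds on $v$ and the Poincaré inequality on $\Omega$ give exponential decay. We conclude with $\|\mu-\bar\mu\|_{L^1}\le\operatorname{Var}_\mu(v)^{1/2}/S$ and $\mathcal W_2^2(\mu,\bar\mu)\le2\|\mu-\bar\mu\|_{L^1}$. ∎

## 4 Convergence of gradient flow

We can now compare the deep network with the decoupled system.

**Theorem 8 (Layerwise ultra-fast diffusion).** *Consider architecture (C) or (T), of any depth, under Assumption 1. Let $\mu_0$ be smooth and positive, let $\mu_t$ solve (2), and let $B>\mathcal L^0(\mu_0)$. In case (T), assume $n\ge n_0$ and $r\le r_0$ as in Theorem 1, with $b=4\sqrt{2LB}$.*

*There are $q,C,\lambda_0>0$ such that the following holds for $\lambda\le\lambda_0$ and $K=\log(1/\lambda)$. Every solution of (1), with $\eta\le\infty$, that satisfies (13) and $\mathcal J(\omega_0,u_0)\le B$ obeys*
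$$\sup_{t\ge0}\ \max_l\ \mathcal W_2(\hat\mu_{l,t},\mu_{l,t})\le CK^{-1/6}.$$
*In particular, for every layer and every $t\ge0$,*
$$\mathcal W_2(\hat\mu_{l,t},\bar\mu_l)\le C_le^{-c_lt}+CK^{-1/6},$$
*where $C_l,c_l>0$ depend only on $|\bar\nu_l|$ and $\mu_{l,0}$. Moreover $\|F_{\nu_t}-Y\|_{L^2(\rho)}\le C\sqrt\lambda$ for all $t$, and $\mathcal J(\omega_t,u_t)\le\min\mathcal J+C/K$ for $t\ge C\log K$.*

*Proof.* Since $\mathcal J$ decreases, we have $\|u\|^2\le2B$ and $\hat\Delta^2\le2B\lambda$ at all times. Lemma 5 therefore applies throughout and gives the bound on the test error. Write
$$\mathcal E=\frac{\hat\Delta^2}{2\lambda},\qquad s=\|h(\omega)-u\|.$$
For finite $\eta$ we have $\dot{\mathcal J}\le-\eta s^2$, and for $\eta=\infty$ we have $s=0$. In both cases $\int_0^\infty s^2\,dt\le B/\eta$.

*Step 1: reference particles.* Let $\bar h_t=\bar\nu/\mu_t$, layer by layer. By Proposition 7, all its derivatives are bounded uniformly in time. Define
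$$\dot{\bar\omega}=D\bar h(\bar\omega)^\top\bar u,\qquad\bar u=\bar h(\bar\omega),\qquad\bar\omega_0=\omega_0.$$
These particles are transported by the velocity field of (2), which is uniformly Lipschitz. Their empirical measures are thus within $Ce^{Ct}K^{-q}$ of $\mu_t$ in $\mathcal W_2$.

Let $T=1+c^{-1}\log K$, with $c$ as in (18), so that $e^{CT}$ is bounded by a fixed power of $K$. For $q$ large, the above distance is at most $\vartheta:=K^{-q/2}$ on $[0,T]$. We also have $1/\eta\le\vartheta^2$. Set
$$\xi=\omega-\bar\omega,\qquad\zeta=u-\bar u,\qquad\chi=h-\bar h,\qquad G=\max_l\|\chi_l\|_{\mathcal C^2}.$$

*Step 2: a monotonicity inequality.* By (15), $\int h\cdot d(\bar\nu-\nu)\ge2\mathcal E-C\lambda^{1/4}$. By (16), $\int\bar h\cdot d(\bar\nu-\nu)=O(K^{-\infty})$. Subtracting gives
$$2\mathcal E\le\int\chi\cdot d(\bar\nu-\nu)+\vartheta^2.$$
Since $\bar\nu=\bar h\mu_t$, we may replace $\mu_t$ by the reference particles:
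$$2\mathcal E\le\langle\bar u,\chi(\bar\omega)\rangle-\langle u,\chi(\omega)\rangle+CG\vartheta+\vartheta^2.$$
Taylor's formula gives $\chi(\bar\omega)=\chi(\omega)-D\chi(\omega)\xi+O(G|\xi|^2)$ for each particle. The entries of $\bar u$ are bounded, and $\bar u=u-\zeta$. Hence
$$\langle\zeta,\chi(\omega)\rangle+\langle u,D\chi(\omega)\xi\rangle\le-2\mathcal E+CG\big(\|\xi\|^2+\|\xi\|\|\zeta\|+\vartheta\big)+\vartheta^2.\tag{19}$$

*Step 3: the energy estimate.* By (14), particle by particle,
$$\dot\xi=D\chi(\omega)^\top u+O(|\xi|+|\zeta|),\qquad\eta^{-1}\dot\zeta=\chi(\omega)-\zeta+O(|\xi|+\eta^{-1}).$$
The left side of the second identity is read as $0$ when $\eta=\infty$. Let
$$Z=\frac12\|\xi\|^2+\frac1{2\eta}\|\zeta\|^2.$$
The terms of $\dot Z$ that contain $\chi$ are exactly the left side of (19). Young's inequality then yields
$$\dot Z+2\mathcal E+\tfrac12\|\zeta\|^2\le C(1+G^2)Z+CG\vartheta+C\vartheta^2.\tag{20}$$

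*Step 4: control of $G$.* By point 1 of Theorem 1, $h$ is holomorphic and bounded by $C\lambda^{-1/2}$ on the ball of radius $2$. We use Lemma A.2, the lower bound on $\mu_t$, and $\mathcal W_2(\hat\mu_{l,t},\mu_{l,t})\le\|\xi\|+\vartheta$. Together they give
$$G\le CK^p\big(\|\chi(\omega)\|+G(\|\xi\|+\vartheta)\big)+\vartheta.$$
We also have $\|\chi(\omega)\|\le s+\|\zeta\|+C\|\xi\|$. As long as $Z\le K^{-2p-2}$, the term containing $G$ on the right can be absorbed, and
$$G\le CK^p\big(s+\|\zeta\|+\|\xi\|\big)+2\vartheta.$$
The two terms of (20) involving $G$ then satisfy
$$CG^2Z\le CK^{-2}(s^2+\|\zeta\|^2+Z)+C\vartheta^2,\qquad CG\vartheta\le\tfrac18(s^2+\|\zeta\|^2+Z)+CK^{2p}\vartheta^2.$$
Consequently
$$\dot Z+2\mathcal E+\tfrac14\|\zeta\|^2\le CZ+s^2+CK^{2p}\vartheta^2.$$
Both $Z(0)$ and $\int s^2\,dt$ are $O(\vartheta^2)$. Grönwall's lemma gives
$$Z(t)+\int_0^t\big(\mathcal E+\|\zeta\|^2\big)\le Ce^{CT}K^{2p-q}\le K^{-2p-3},\tag{21}$$
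once $q$ is fixed large enough. By continuity, $Z$ never reaches $K^{-2p-2}$ on $[0,T]$. Thus (21) holds on the whole interval, where $\mathcal W_2(\hat\mu_{l,t},\mu_{l,t})\le C/K$.

*Step 5: large times.* By (21), there is $t_1\in[T-1,T]$ at which $\mathcal E+\|\zeta\|\le C/K$. Using (18) and the monotonicity of $\mathcal J$, we obtain for all $t\ge t_1$
$$\mathcal J(\omega_t,u_t)\le\mathcal L^0(\mu_{t_1})+\frac CK\le\frac12\sum_lS_l^2+\frac CK.\tag{22}$$
Let $h^\infty_l=\bar\nu_l/\bar\mu_l$. This function is smooth and has constant norm $S_l$. By (16), any parameters with $\mathcal J\le B$ satisfy
$$\|u-h^\infty(\omega)\|^2=\|u\|^2-2\int h^\infty\cdot d\nu+\sum_lS_l^2=\|u\|^2-\sum_lS_l^2+O(K^{-\infty}).\tag{23}$$
Applied to a minimizer, this gives $\min\mathcal J\ge\frac12\sum_lS_l^2-O(K^{-\infty})$. Together with (22), it proves the last claim of the theorem.

Applied along the flow, (22) and (23) give $\|u-h^\infty(\omega)\|\le CK^{-1/2}$ for $t\ge t_1$. Let $\varphi$ be a scalar function with $\|\varphi\|_{\mathcal C^1}\le1$. By (16) with $j=1$,
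$$\int\varphi\,d\hat\mu_{l,t}=\frac1{S_l^2}\int\varphi\,h_l^\infty\cdot d\nu_{l,t}+O(K^{-1/2})=\int\varphi\,d\bar\mu_l+O(K^{-1/3}).$$
Hence $\mathcal W_2^2(\hat\mu_{l,t},\bar\mu_l)\le2\mathcal W_1(\hat\mu_{l,t},\bar\mu_l)\le CK^{-1/3}$. For the same times, (18) gives $\mathcal W_2(\mu_{l,t},\bar\mu_l)\le C/K$. The triangle inequality completes the proof. ∎

## Conclusion

The two-timescale picture of [1] survives composition in two families of deep networks. Because the output determines every block stably (Theorem 1), the layers decouple as the regularization vanishes. Each of them then learns the features of its teacher layer through an ultra-fast diffusion (Theorem 8).

Several limitations remain.

- The initial fit of the outer weights is obtained by exact minimization or from a loss below a fixed threshold. We do not prove that gradient flow reaches this threshold from zero weights for large teachers.
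- The rate $c_l$ is independent of the depth, but the other constants are not. The labels are noiseless, and $\lambda$ is exponentially small in a power of the inverse accuracy.
- For Transformers, the reduced risk decouples at every temperature (Corollary 2), but the convergence of the flow is proved only at high temperature. Unrestricted attention matrices and interleaved feed-forward blocks are not covered.

## References

1. R. Barboni, G. Peyré, F.-X. Vialard. Ultra-fast feature learning for the training of two-layer neural networks in the two-timescale regime. arXiv:2504.18208, 2025.
2. R. Barboni, G. Peyré, F.-X. Vialard. Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887, 2024.
3. R. Barboni, M. V. de Hoop, T. Furuya, G. Peyré. Training infinitely deep and wide Transformers. arXiv:2605.17660, 2026.
4. L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
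5. L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
6. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
7. F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
8. M. V. de Hoop, L. Qiu, O. Scherzer. Local analysis of inverse problems: Hölder stability and iterative reconstruction. *Inverse Problems* 28, 2012.
9. P. Diaconis, M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.* 5, 1984.
10. M. Dus. Grassmannian geometry and global convergence of variable projection for neural networks. arXiv:2601.22897, 2026.
11. C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.
12. N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields* 162, 2015.
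13. C. Gao, Y. Cao, Z. Li, Y. He, M. Wang, H. Liu, J. M. Klusowski, J. Fan. Global convergence in training large-scale Transformers. arXiv:2410.23610, 2024.
14. G. H. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10, 1973.
15. M. Hanke, A. Neubauer, O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72, 1995.
16. N. W. Henry, G. L. Marchetti, K. Kohn. Geometry of lightning self-attention: identifiability and dimension. arXiv:2408.17221, 2024.
17. M. Iacobelli, F. S. Patacchini, F. Santambrogio. Weighted ultrafast diffusion equations: from well-posedness to long-time behaviour. *Arch. Ration. Mech. Anal.* 232, 2019.
18. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
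19. P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026.
20. W. Leontief. Introduction to a theory of the internal structure of functional relationships. *Econometrica* 15, 1947.
21. G. M. Lieberman. *Second Order Parabolic Differential Equations*. World Scientific, 1996.
22. P. Marion, R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. *NeurIPS*, 2023.
23. E. Newman, L. Ruthotto, J. Hart, B. van Bloemen Waanders. Train like a (Var)Pro: efficient training of neural networks with variable projection. *SIAM J. Math. Data Sci.* 3, 2021.
24. G. Strang. Accurate partial difference methods II: non-linear problems. *Numer. Math.* 6, 1964.
25. A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

## A Inequalities for holomorphic functions

Both lemmas are standard consequences of polynomial approximation. They apply componentwise to vector-valued functions.

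**Lemma A.1 (Propagation of smallness).** *For every $\theta\in(0,1)$ and $\Lambda\ge1$ there is $\Lambda'$, independent of $r$, with the following property. If $f$ is holomorphic and $|f|\le1$ on $\mathbb D_{\Lambda'r}$, then*
$$\sup_{\mathbb D_{\Lambda r}}|f|\le C_r\|f\|^\theta_{L^2([-r,r]^D)}.$$

*Proof.* By scaling, take $r=1$. Expansion in Legendre polynomials shows that $\sup_{\mathbb D_\Lambda}|P|\le C_\Lambda^{k+1}\|P\|_{L^2([-1,1]^D)}$ for every polynomial $P$ of degree at most $k$. For $\Lambda'\ge2\Lambda$, the Taylor polynomial of degree $k$ approximates $f$ within $2(\Lambda/\Lambda')^{k+1}$ on $\mathbb D_\Lambda$. Thus
$$\sup_{\mathbb D_\Lambda}|f|\le C\,C_\Lambda^{k+1}\big(\|f\|_{L^2}+(\Lambda/\Lambda')^{k+1}\big).$$
Choosing $k$ to balance the two terms gives the exponent $1-\log C_\Lambda/\log(\Lambda'/\Lambda)$. This exceeds $\theta$ when $\Lambda'$ is large. ∎

**Lemma A.2 (Inverse inequality).** *Let $(X,U)$ be either $\Omega$ with the complex ball of radius $2$, or $Q$ with $\mathbb D_{2r}$. There is $p$, depending only on the dimension, such that the following holds for small $\lambda$. Polynomials of degree at most $10K$ satisfy $\|P\|_{\mathcal C^2(X)}\le K^p\|P\|_{L^2(X)}$. If $f$ is holomorphic and $|f|\le1/\lambda$ on $U$, then*
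$$\|f\|_{\mathcal C^2(X)}\le K^p\|f\|_{L^2(X)}+\lambda,\qquad\|f-\varphi\|_{\mathcal C^2(X)}\le K^p\|f-\varphi\|_{L^2(X)}+O(K^{-\infty}),$$
*uniformly for $\varphi$ in a bounded subset of $\mathcal C^\infty(X)$.*

*Proof.* By the Markov–Bernstein and Nikolskii inequalities [7, 25], the ratio of the $\mathcal C^2$ and $L^2$ norms of a polynomial on $X$ is at most a constant times a power of its degree. This is the first claim. By Cauchy's estimates, the Taylor polynomial of $f$ of degree $\lfloor10K\rfloor$ approximates it within $\lambda^2$ in $\mathcal C^2(X)$. By Jackson's theorem, $\varphi$ is within $O(K^{-\infty})$ of a polynomial of that degree in $\mathcal C^2(X)$. Applying the first claim to the Taylor polynomial, and then to the difference of the two polynomials, gives the two inequalities. ∎
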